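# Evaluation Complexity of Latent Space Optimisation with Deep Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many black-box evaluations are needed to optimise a function when all that is known is that a latent space has small soft triplet loss. Suppose the loss has label threshold $\eta$ and expectation at most $\varepsilon$. Then reaching the top $\delta$ fraction of inputs, up to a tolerance slightly above $\eta$, takes

$$\Theta\Big(\min\Big\{\frac1\delta,\ \frac1\eta\Big(1+\sqrt{\varepsilon/\delta^3}\Big)\Big\}\Big)$$

evaluations in the worst case. The result involves neither dimension nor smoothness. We also show that rank weighting raises the loss level below which random search can be beaten, from $\eta^2\delta$ to $\eta^2/\log^3(1/\delta)$, and that expected improvement can miss the gain entirely.

## 1 Introduction

Bayesian optimisation (BO) over molecules and other structured inputs is often carried out in the latent space of a variational autoencoder (VAE). Grosnit et al. [1] shape this space with a soft triplet loss, which asks inputs whose objective values differ by less than $\eta$ to lie closer together than inputs whose values differ by more. Combined with the rank weighting of Tripp et al. [2], the loss gives large empirical savings in evaluations.

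Existing theory does not account for these savings. The regret theorem in [1] assumes that the latent objective is smooth with respect to a squared exponential kernel, and neither its hypotheses nor its bound mention the metric loss. Later analyses [3, 4] also rest on Gaussian process (GP) assumptions. A small triplet loss does not supply such smoothness: it vanishes, for example, for every function whose range is shorter than $\eta$.

In this paper we ask what the loss guarantees by itself. *If a latent space has soft triplet loss $\varepsilon$, how many evaluations does the best optimiser need?* Our contributions are:

1. The minimax number of evaluations, up to constants, for the loss of [1] at any temperature and in any $q$-norm (Theorem 1).
2. The same for the rank-weighted loss, up to an additive term $\eta^{-1}\log(1/\delta)$ (Theorem 2).
3. A dimension-free, polylogarithmic bound on lenient regret under noise (Corollary 3), and an instance with arbitrarily small loss on which expected improvement is as slow as random search (Proposition 4).

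## 2 Background

### 2.1 Latent Space Optimisation

An *instance* consists of an unknown measurable objective $f:\mathcal X\to[0,1]$ and a known distribution $\mu$ on $\mathcal X\times\mathbb R^d$. For example, one may draw $x$ from unlabelled data and encode it, or draw $z$ from the prior and decode it. We call $a=(x_a,z_a)$ a *point* and write
$$f(a)=f(x_a),\qquad \Delta(a,b)=\|z_a-z_b\|_q,\qquad 1\le q\le\infty .$$
Samples from $\mu$ are free. An algorithm may evaluate $f$ anywhere in $\mathcal X$, adaptively and at random. Evaluations are exact except in Section 4.2.

Fix $\delta,\alpha\in(0,\frac12]$ and let $f_\delta=\sup\{y:\mu(f\ge y)\ge\delta\}$. A point is *good* if its value exceeds $f_\delta-\alpha$. Let $\tau$ be the number of evaluations up to and including the first good one. Random search has $\mathbb E\tau\le1/\delta$. When $\mu$ is uniform on a library of $1/\delta$ inputs, $f_\delta$ is the maximum over the library.

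### 2.2 Deep Metric Learning

**Soft Triplet Loss:** Fix a threshold $\eta\in(0,\frac12)$ and a temperature $\nu>0$, and put $\psi(s)=\tanh(\max\{s,0\}/2\nu)$. For an anchor $a$, a positive $p$ and a negative $n$, the loss of [1] is
$$\ell(a,p,n)=w^{(\mathrm p)}w^{(\mathrm n)}\log\big(1+e^{\Delta(a,p)-\Delta(a,n)}\big),$$
$$w^{(\mathrm p)}=\frac{\psi(\eta-|f(a)-f(p)|)}{\psi(\eta)},\qquad w^{(\mathrm n)}=\frac{\psi(|f(a)-f(n)|-\eta)}{\psi(1-\eta)} .$$
Both weights lie in $[0,1]$. Since $\tanh$ is concave on $[0,\infty)$, for every $\nu$ we have
$$w^{(\mathrm p)}\ge1-|f(a)-f(p)|/\eta,\qquad w^{(\mathrm n)}\ge|f(a)-f(n)|-\eta. \tag{1}$$

**Rank Weights:** The rank of a point is $u_a=\mu(f>f(a))+\xi_a\,\mu(f=f(a))$, where an independent uniform $\xi_a\in[0,1]$ breaks ties. It is uniform on $[0,1]$, and better points have smaller ranks. The weights of [2], used with $\kappa=10^{-3}$ in the experiments of [1], are
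$$\omega(u)=\frac1{(\kappa+u)\log(1+1/\kappa)},$$
normalised here to have mean one. The unweighted case $\omega\equiv1$ is denoted by $\kappa=\infty$. For independent $a,p,n\sim\mu$, define
$$R_\kappa=\mathbb E\big[\omega(u_a)\omega(u_p)\omega(u_n)\,\ell(a,p,n)\big].$$
We study
$$Q_\kappa(\varepsilon)=\inf_{\text{algorithms}}\ \sup_{\text{instances with }R_\kappa\le\varepsilon}\mathbb E\tau ,$$
where the supremum also ranges over $\mathcal X$ and $d$. Algorithms that retrain the VAE on their own evaluations are included. Throughout, $C$ denotes an absolute constant.

## 3 Optimisation with Triplet Information

A triplet constraint lets two evaluations speak for many unevaluated points. If $a$ and $p$ have close values, then every point in the ball around $a$ through $p$ should have a value near $f(a)$. Section 3.1 shows how to cover any finite set with few such balls. Section 3.2 deals with violated constraints, and Section 3.3 states the guarantee.

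### 3.1 Covering & Labelling a Finite Pool

Fix $\gamma\in(0,\frac15]$ and set $\eta_1=\frac45\eta$ and $\eta_2=(1+\gamma)\eta$. Call an ordered triple $(a,p,n)$ of distinct draws a *fault of size $g$* if
$$|f(a)-f(p)|\le\eta_1,\qquad g=|f(a)-f(n)|\ge\eta_2,\qquad \Delta(a,n)\le\Delta(a,p).$$
By (1), a fault of size $g$ satisfies
$$\ell(a,p,n)\ge\tfrac15(g-\eta)\log2\ge cg,\qquad c=\gamma/10. \tag{2}$$
The gap between $\eta_1$ and $\eta_2$ is needed because the soft weights vanish at $\eta$. We use two subroutines on a finite set $V$ of points.

**Cover$(V,y)$:** Split the window $(y-\eta_2,y+\eta_2)$ into three equal intervals, called colours. Each has length at most $\eta_1$. Say that $x$ is *covered* by $(a,p)$ if $a$ and $p$ are distinct points evaluated in this call, have the same colour, and satisfy $\Delta(a,x)\le\Delta(a,p)$.

While at least four points of $V$ are neither evaluated nor covered, evaluate four such points whose smallest pairwise distance is as large as possible. Then evaluate the at most three that remain. If a value outside the window ever appears, halt at once and return that point.

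**Label$(V)$:** Evaluate any point and make it an *open centre*. The *cell* of a centre consists of the non-centres nearest to it, with ties going to the oldest centre. While some centre $b$ is open, run Cover on its cell with $y=f(b)$.

- If a point is returned, make it a new open centre.
- Otherwise close $b$. Set $\hat f(x)=f(x)$ for the evaluated points of the cell, and $\hat f(x)=f(a)$ for each other point $x$ of the cell, where $(a,p)$ covers $x$.

Finally, set $\hat f=f$ on all centres.

In the absence of faults, Label estimates every value in $V$ to within $\eta_2$ using $O(1/\eta)$ evaluations, whatever the size of $V$ (Lemma 2).

### 3.2 Sample Efficiency with an Imperfect Loss

A pool of $N=\lceil3/\delta\rceil$ draws probably contains a point of value at least $f_\delta$, but its triples carry total loss about $\varepsilon N^3$. If the pool is split into $r$ blocks, the triples inside blocks carry only about $\varepsilon N^3/r^2$. Taking $r$ of order $\sqrt{\varepsilon N^3}$ makes this small, and labelling the blocks separately costs $O(r/\eta)$.

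This excludes large faults only, since a fault of size near $\eta$ may have loss as small as order $\eta$. We therefore work in stages. Each stage halves the range of values still under consideration, which makes labelling cheaper and pays for a finer split at the next stage.

### 3.3 Algorithm & Theoretical Guarantees

> **Algorithm 1** (one trial with parameter $r\ge1$)
>
> 1. Draw a pool $P_0$ of $N$ independent points from $\mu$, indexed $1,\dots,N$.
> 2. Put $h_s=2^{-s}$, and let $S$ be the least $s\ge0$ with $h_s\le6\eta_2$.
> 3. For $s=0,\dots,S$:
>    - Split the indices into blocks by their residue modulo $r_s=\lceil rh_s^{-3/4}\rceil$.
>    - Run Label on the part of $P_s$ in each block, obtaining $\hat f$ on $P_s$.
>    - Set $P_{s+1}=\{x\in P_s:\hat f(x)\ge\max_{P_s}\hat f-h_s/6\}$.
>
> Abandon the trial if it would exceed $2500\,r/\eta$ evaluations.

The full method runs independent trials with $r=1,2,4,\dots$ and alternates their evaluations with random search. It does not need to know $\varepsilon$. Define
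$$\Phi(\varepsilon)=\min\Big\{\frac1\delta,\ \frac1\eta\Big(1+\sqrt{\varepsilon/\delta^3}\Big)\Big\}.$$

**Theorem 1.** *Let $\varepsilon>0$. If $\alpha\ge(1+\gamma)\eta$, then*
$$\tfrac1{32}\,\Phi(\varepsilon)\le Q_\infty(\varepsilon)\le C\gamma^{-1/2}\,\Phi(\varepsilon),$$
*and the method above attains the upper bound. If $\alpha\le\eta$, then $Q_\infty(0)\ge1/(2\delta)$.*

The proof is in Appendix A. For fixed $\gamma$, tolerance $\alpha\ge(1+\gamma)\eta$ and $\delta\le\eta$, there are three regimes.

| Loss | Order of $Q_\infty(\varepsilon)$ | Interpretation |
|---|---|---|
| $\varepsilon\le\delta^3$ | $1/\eta$ | rarity of the target costs nothing |
| $\delta^3\le\varepsilon\le\eta^2\delta$ | $\sqrt\varepsilon/(\eta\delta^{3/2})$ | cost scales as the square root of the loss |
| $\varepsilon\ge\eta^2\delta$ | $1/\delta$ | random search is optimal |

## 4 Extensions & Consequences

### 4.1 Rank Weighting Relaxes the Required Loss

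The condition $\varepsilon\ll\eta^2\delta$ is severe because a rare target hardly contributes to the unweighted loss. Rank weights amplify its contribution, at the price of weaker control over faults among ordinary points. The next algorithm relies only on triplets whose negative lies in the top $\delta$ fraction.

Cut $[0,1]$ into $K=\lceil1/\eta_1\rceil$ equal bins, numbered upwards. Let $j^*$ be the highest bin observed so far in the trial, initially $0$. A bin $j\le j^*$ has *depth* $e=j^*-j+1$ and *quota* $v(e)=\lceil(N/r)\sqrt{e/K}\rceil$.

> **Algorithm 2** (one trial with parameter $r\ge1$)
>
> Repeat the following step $N$ times.
>
> 1. Declare *active* exactly those bins $j\le j^*$ whose number of earlier active steps is below their current quota.
> 2. Draw $x\sim\mu$. If it lies in a stored ball, end the step.
> 3. Evaluate $x$ and let $j$ be its bin.
> 4. If $j$ is active and has no anchor, make $x$ its anchor $a_j$. If $j$ is active and already had one, store the closed ball with centre $a_j$ and radius $\Delta(a_j,x)$.
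> 5. Update $j^*$.

We again double $r$ between trials, now starting at $\lceil\log N\rceil$, and alternate with random search. Put
$$\varepsilon_\kappa=\frac{\varepsilon}{\omega(1)^2\omega(\delta)}=\varepsilon\,(\kappa+\delta)(\kappa+1)^2\log^3(1+1/\kappa),\qquad\varepsilon_\infty=\varepsilon .$$

**Theorem 2.** *Let $\varepsilon>0$, $\kappa\ge\delta$ and $\alpha\ge(1+\gamma)\eta$. Then*
$$\tfrac1{32}\,\Phi(\varepsilon_\kappa)\le Q_\kappa(\varepsilon)\le C\gamma^{-1/2}\,\Phi(\varepsilon_\kappa)+\frac C\eta\log\frac1\delta .$$

The proof is in Appendix B. Take $\kappa=\delta$ with $\delta\log(1/\delta)\ll\eta$. Random search is then beaten precisely when $\varepsilon\ll\eta^2/\log^3(1/\delta)$, so the required accuracy is polylogarithmic in $1/\delta$.

The factor $\omega(1)^{-2}$ comes from down-weighting anchors and positives. The proof shows that it disappears from the upper bound if only the negative is weighted.

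### 4.2 Small Loss Gives Dimension-Free Regret

Suppose now, as in [1], that observations carry independent $\mathcal N(0,\sigma^2)$ noise.

**Corollary 3.** *If $R_\infty\le\varepsilon$ and $\varepsilon,\sigma$ are known, then for each budget $B\ge2$ there is an algorithm whose queries $x_1,\dots,x_B$ satisfy*
$$\mathbb E\sum_{i=1}^B\big(f_\delta-2\eta-f(x_i)\big)_+\le\frac C\eta\Big(1+\sqrt{\varepsilon/\delta^3}\Big)\Big(1+\frac{\sigma^2}{\eta^2}\log B\Big)\log B .$$

This is a lenient regret [5], measured against a quantile. The benchmark is weaker than the global maximum used in [1], and Theorem 1 shows that an assumption on the loss alone requires both relaxations.

### 4.3 Expected Improvement Can Miss the Gain

**Proposition 4.** *Let $q=2$, $\delta\le\frac14$ and $\varepsilon>0$. There is an instance with $R_\kappa\le\varepsilon$ for all $\kappa$, and a starting point of mass at least $\frac14$, for which the following holds. Maximising expected improvement over the support of $\mu$ gives $\tau\ge1/(4\delta)$, under any noiseless GP with an isotropic squared exponential kernel and a constant mean within the range of the observed values. The hyperparameters may be changed arbitrarily at every step.*

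For $\varepsilon\le\delta^3$ and $\alpha\ge\frac65\eta$, Algorithm 1 solves the same instance in $O(1/\eta)$ expected evaluations. The proposition concerns a fixed encoder and a candidate set, so it does not cover the whole retraining loop of [1]. Any BO method inherits our upper bounds, up to a factor of two, by alternating its evaluations with ours. Corollary 3 and Proposition 4 are proved in Appendix C.

## 5 Related Work

**Guarantees for Latent Space BO:** Long et al. [3] use the soft triplet loss in their algorithms. Their theory splits the regret of a fixed VAE into a GP term and a representation gap. Zhang et al. [4] penalise latent collisions and prove regret bounds for objectives drawn from a GP, with a dependence on $d$ for continuous domains. Outside BO, [6, 7] replace smoothness by a hypothesis class describing the level sets of $f$. To our knowledge, no earlier result determines the cost of optimisation from the value of a metric loss.

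**Downstream Use of Triplet Losses:** The closest earlier guarantee is that of Kang et al. [8]. They relate a population triplet loss to the accuracy of database queries answered from labelled representatives, assuming that the representatives are dense in the embedding. Density can require a number of labels exponential in $d$. Our upper bounds need no such assumption.

**Clustering with Label Queries:** For well-separated discrete labels, the absence of faults is the strict separation property of Balcan et al. [9]. Ackerman and Dasgupta [10] observe that one point per cluster then determines the clustering by nearest neighbours. Our count of centres in Lemma 2 adapts this observation. Choosing well-spread points is in the spirit of Gonzalez [11]. A Ramsey-type theorem of Ágoston et al. [12] suggested that Lemma 1 should hold with a bound independent of $|V|$, although our proof does not use it.

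Under margin conditions, [13, 14] recover clusters with a number of queries logarithmic in the pool size. Algorithm 2 follows their pattern of sampling, enclosing and discarding. Our setting has continuous labels, no geometric margin and violated constraints, and Theorem 1 has no logarithmic factor.

## 6 Conclusion

The soft triplet loss supports optimisation without any smoothness assumption, at the rate $\Phi(\varepsilon)$ and no faster. Its threshold $\eta$ is exactly the resolution it can guarantee, and rank weighting greatly relaxes the accuracy it must reach.

Our hypothesis concerns the population loss. We do not bound the number of labels needed to train an encoder to that accuracy, and we have not optimised constants. We also do not know whether the additive logarithmic term in Theorem 2 can be removed.

## A Proof of Theorem 1

We analyse the subroutines, deduce the upper bound, and then construct instances showing that it cannot be improved.

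### A.1 The Subroutines

**Lemma 1.** *Cover makes at most 39 evaluations.*

*Proof.* Let $U_i$ be the set of points neither evaluated nor covered before round $i$. These sets decrease. Let $\theta_i$ be the smallest pairwise distance in the quadruple chosen in round $i$. If the round completes without halting, two of its points $a_i,p_i$ share a colour. Assign that colour to the round.

Suppose rounds $i_0<i_1<i_2<i_3$ receive the same colour, and write $b_l=a_{i_l}$. These are four distinct points of $U_{i_0}$. For $l\ge1$, the point $b_l$ was not covered by $(b_0,p_{i_0})$, so
$$\Delta(b_0,b_l)>\Delta(b_0,p_{i_0})\ge\theta_{i_0}.$$
For $1\le l<l'$, the point $b_{l'}$ was not covered by $(b_l,b_0)$, so
$$\Delta(b_l,b_{l'})>\Delta(b_l,b_0)>\theta_{i_0}.$$
This quadruple contradicts the choice made in round $i_0$.

Hence each colour is assigned at most three times, and at most nine rounds complete. The contradiction used only that $b_3$ was unevaluated and uncovered after round $i_2$. So no such point is left once a colour has been assigned three times, and a tenth round cannot begin. The total is at most $9\cdot4+3$. ∎

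**Lemma 2.** *Suppose the values on $V$ lie in an interval of length $h$ and $V$ contains $F$ faults. Then Label makes at most $78(1+h/\eta_1+F)$ evaluations. Each $\hat f(x)$ is the value of an evaluated point of $V$. If $|\hat f(x)-f(x)|\ge\eta_2$, then $V$ contains a fault of size $|\hat f(x)-f(x)|$.*

*Proof.* A centre $x$ created from the cell of $b$ has $|f(x)-f(b)|\ge\eta_2$, and $\Delta(x,b)\le\Delta(x,b')$ for every older centre $b'$. If some older $b'$ has $|f(x)-f(b')|\le\eta_1$, then $b'\ne b$ and $(x,b',b)$ is a fault with anchor $x$. This happens for at most $F$ centres. The other centres have values more than $\eta_1$ apart. The number $k$ of centres is therefore at most $1+h/\eta_1+F$.

Every call to Cover creates or closes a centre. By Lemma 1, there are at most $1+39(2k-1)\le78k$ evaluations.

Cells only shrink, so each final non-centre belonged to its final cell when that cell was closed. Thus $\hat f$ is defined on all of $V$. If $\hat f(x)\ne f(x)$, then $\hat f(x)=f(a)$ for a pair $(a,p)$ covering $x$. When the error is at least $\eta_2$, the triple $(a,p,x)$ is the required fault. ∎

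### A.2 Proof of the Upper Bound

**Lemma 3.** *Suppose $R_\infty\le\varepsilon$ and $r^2\ge120\,\varepsilon N^3/c$. With probability at least $\frac45$, Algorithm 1 is not abandoned and evaluates a point of value greater than $\max_{P_0}f-\eta_2$.*

*Proof.* Let $\Lambda_s$ be the sum of $\ell$ over ordered triples of distinct indices lying in a common block of stage $s$. This sum ranges over the whole pool, so it does not depend on the algorithm's decisions. A nonempty block of size $b\le\lceil N/r_s\rceil$ has $b(b-1)(b-2)\le(b-1)^3\le(N/r_s)^3$ such triples. Hence
$$\mathbb E\sum_s\frac{\Lambda_s}{h_s}\le\sum_s\frac{\varepsilon N^3}{r_s^2h_s}\le\frac{\varepsilon N^3}{r^2}\sum_sh_s^{1/2}\le\frac{4\varepsilon N^3}{r^2}\le\frac c{30}.$$
By Markov's inequality, $\sum_s\Lambda_s/h_s<c/6$ with probability at least $\frac45$. Assume this event. By (2):

- every fault inside a block of stage $s$ has size less than $h_s/6$;
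- the numbers $F_s$ of these faults satisfy $\sum_sF_s\le\sum_s\Lambda_s/(c\eta)<1/(6\eta)$.

By Lemma 2, all errors at stage $s$ are less than $\max\{\eta_2,h_s/6\}$. This equals $h_s/6$ for $s<S$ and $\eta_2$ for $s=S$.

Let $t$ maximise $f$ on $P_0$. We claim that for all $s\le S$, the set $P_s$ contains $t$ and its values lie in $[f(t)-h_s,f(t)]$. This holds for $s=0$. Suppose it holds for some $s<S$. Every estimate is the value of a pool point, so
$$\hat f(t)>f(t)-h_s/6\ge\max_{P_s}\hat f-h_s/6,$$
and $t\in P_{s+1}$. Each $x\in P_{s+1}$ satisfies
$$f(x)>\hat f(x)-h_s/6\ge\hat f(t)-h_s/3>f(t)-h_s/2 .$$
This proves the claim. At stage $S$ we get $\hat f(t)>f(t)-\eta_2$, and $\hat f(t)$ is an evaluated value.

It remains to check the cost. For $s\le S$ we have $h_s\ge\eta_1$ and $r_s\le2rh_s^{-3/4}$. Lemma 2 bounds the number of evaluations by
$$78\sum_{s\le S}\Big[r_s\Big(1+\frac{h_s}{\eta_1}\Big)+F_s\Big]\le78\Big[\frac{5r}\eta\sum_sh_s^{1/4}+\frac1{6\eta}\Big]\le\frac{2500\,r}\eta,$$
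using $\sum_sh_s^{1/4}<6.3$. ∎

The pool contains a value at least $f_\delta$ with probability at least $1-e^{-3}>0.95$. Since $\alpha\ge\eta_2$, each trial with $r\ge r_{\min}=\sqrt{120\,\varepsilon N^3/c}$ evaluates a good point with probability at least $\frac34$.

Let $r_*\le2\max\{1,r_{\min}\}$ be the first such parameter used. By independence of the trials, their expected cost until success is at most
$$\frac{2500}\eta\Big(2r_*+\sum_{j\ge1}4^{-j}2^jr_*\Big)=\frac{7500\,r_*}\eta\le\frac{C\gamma^{-1/2}}\eta\Big(1+\sqrt{\varepsilon/\delta^3}\Big). \tag{3}$$
Alternating with random search costs at most twice the smaller of (3) and $1/\delta$. This proves the upper bound.

### A.3 Proof of the Lower Bounds

We prove $Q_\kappa(\varepsilon)\ge\Phi(\varepsilon_\kappa)/32$ for all $\kappa\in[\delta,\infty]$, which serves both theorems.

**Construction:** Set
$$k=\Big\lfloor\frac1{2\eta}\Big\rfloor,\quad A=\Big\lfloor\frac1{2\delta}\Big\rfloor,\quad m=\min\Big\{A,\ 1+\Big\lfloor\sqrt{\frac{\varepsilon_\kappa}{8\delta^3}}\Big\rfloor\Big\},\quad k'=\min\Big\{k,\Big\lfloor\frac Am\Big\rfloor\Big\}.$$
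The inputs are the pairs $(i,l)$ with $0\le i<k'$ and $1\le l\le m$, each of mass $\delta$, together with an input $o$ carrying the remaining mass, which is at least $\frac12$. Inputs with the same $i$ form a group, and $o$ forms its own group.

Choose $D>0$ with $e^{-D}\le\varepsilon/4$. With $\mathbf e_0,\dots,\mathbf e_m$ the standard basis, encode
$$z(i,l)=D(3i\,\mathbf e_0+\mathbf e_l),\qquad z(o)=3k'D\,\mathbf e_0 .$$
Distinct points of one group are at distance $2^{1/q}D\in[D,2D]$. Points of different groups are at distance at least $3D$.

Let $f(i,l)=i\eta$ and $f(o)=k'\eta\le\frac12$, except that one pair $t$, chosen uniformly at random, has value $1$. Then $f_\delta=1$, and $t$ is the only good point.

**Loss:** Distinct values differ by at least $\eta$. A triplet with nonzero loss therefore has $f(a)=f(p)\ne f(n)$, and $a,p$ lie in one group. If $a=p$, or if $n$ lies in another group, then $\Delta(a,n)\ge\Delta(a,p)+D$. Since $\omega$ has mean one, these triplets contribute at most $e^{-D}$ to $R_\kappa$.

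In every remaining triplet, $n=t$ and $a,p$ are other members of its group. Such triplets have probability at most $(m-1)^2\delta^3$ and loss at most $\log2$. Both $a$ and $p$ are worse than $o$, so their rank weights are at most $\omega(\frac12)\le2\omega(1)$. The rank weight of $t$ is at most $\omega(0)\le2\omega(\delta)$, because $\delta\le\kappa$. Thus, for every choice of $t$,
$$R_\kappa\le e^{-D}+8(\log2)(m-1)^2\delta^3\,\omega(1)^2\omega(\delta)\le\varepsilon/4+\varepsilon\log2<\varepsilon .$$

**Evaluations:** Neither $\mu$ nor the answers received before $t$ is evaluated depend on $t$. Averaging over $t$, every algorithm has $\mathbb E\tau\ge k'm/2$.

If $k'=\lfloor A/m\rfloor$, then $k'm\ge A/2\ge1/(8\delta)$. Otherwise $k'=k\ge1/(4\eta)$ and $m<A$, so
$$m\ge\max\Big\{1,\sqrt{\varepsilon_\kappa/(8\delta^3)}\Big\}\ge\tfrac14\Big(1+\sqrt{\varepsilon_\kappa/\delta^3}\Big).$$
In both cases $k'm/2\ge\Phi(\varepsilon_\kappa)/32$.

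**Tolerance at Most $\eta$:** Take $\lfloor1/\delta\rfloor$ equally likely inputs with any encoding. Give a random one the value $\alpha$ and the others the value $0$. Then $w^{(\mathrm n)}\equiv0$, so the loss vanishes, and only the hidden input is good. Every algorithm needs at least $(\lfloor1/\delta\rfloor+1)/2\ge1/(2\delta)$ evaluations on average. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

The lower bound was proved in Appendix A.3. Consider one trial of Algorithm 2 and write $M=N/r$.

### B.1 Cost of a Trial

Let $W_j$ be the current set of points with value in bin $j$ that lie outside all stored balls. This set only shrinks. Let $\mu_j(v)$ be its mass just after the $v$-th active step of bin $j$, with $\mu_j(v)=0$ if there is no such step.

**Lemma 4.** *For all $v\ge1$, $\mathbb E\,\mu_j(v)^3\le24/v^3$.*

*Proof.* Fix $\lambda\in(0,1)$. Call an active step of bin $j$ a success if it sets the anchor or ends with $\mu(W_j)\le\lambda$. After two successes, $\mu(W_j)\le\lambda$.

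We show that, given the past, each active step succeeds with probability at least $\lambda$. This is clear if $\mu(W_j)\le\lambda$ already, so suppose $\mu(W_j)>\lambda$. If there is no anchor, any draw in $W_j$ succeeds. Otherwise let $\theta\ge0$ be least with
$$\mu\{x\in W_j:\Delta(a_j,x)>\theta\}\le\lambda .$$
By minimality, $\{x\in W_j:\Delta(a_j,x)\ge\theta\}$ has mass at least $\lambda$, and any draw in this set succeeds.

It follows that $\mathbb P(\mu_j(v)>\lambda)\le\mathbb P(\mathrm{Bin}(v,\lambda)\le1)$. For $v\ge2$, the right side is the tail of the second smallest of $v$ independent uniform variables, whose third moment is $24/((v+1)(v+2)(v+3))$. The case $v=1$ is trivial. ∎

We now count three kinds of evaluations.

*Bins above $j^*$.* Each such evaluation raises $j^*$, so there are at most $K$.

*Active bins.* Lemma 4 gives $\mathbb E\mu_j(v)\le3/v$. The expected number of evaluations falling in bin $j$ during its active steps is thus at most $1+\sum_{v<N}3/v\le4+3\log N$.

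*Inactive bins $j\le j^*$.* Fix a step and an integer $s\ge0$ with $2^s\le K$. At most $2^s$ inactive bins have depth in $[2^s,2^{s+1})$, and each has had at least $v(2^s)$ active steps. By Hölder's inequality, their sets $W_j$ have total mass at most
$$2^{2s/3}\Big(\sum_{j=1}^K\mu_j\big(v(2^s)\big)^3\Big)^{1/3}.$$
By Jensen's inequality and Lemma 4, the expectation of this is at most
$$\frac{2^{2s/3}(24K)^{1/3}}{M\sqrt{2^s/K}}=24^{1/3}\,\frac KM\Big(\frac{2^s}K\Big)^{1/6}.$$
The sum over $s$ is at most $27K/M$. Over $N$ steps, this gives at most $27Kr$ evaluations in expectation.

Since $K\le2/\eta$, a trial with $r\ge\log N$ has expected cost at most
$$K(5+3\log N+27r)\le70\,r/\eta. \tag{4}$$

### B.2 Success of a Trial

Let $T$ be the event that a drawn point has rank below $\delta$. It has probability $\delta$ and implies a value of at least $f_\delta$. Let $t$ be an independent draw conditioned on $T$, and let $a,p\sim\mu$ be independent. Since $\omega$ is non-increasing,
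$$\mathbb E\,\ell(a,p,t)\le\frac{R_\kappa}{\omega(1)^2\omega(\delta)\,\delta}\le\frac{\varepsilon_\kappa}\delta .$$
This is our only use of the hypothesis on the loss.

For each bin $j$ containing some number $y\le f_\delta-\alpha$, let $g_j\ge\alpha$ be the infimum of $f_\delta-y$ over those numbers. Let $\pi_j$ be the probability that $a$ and $p$ both fall in bin $j$, neither is good, and $\Delta(a,t)\le\Delta(a,p)$. Such a triple is a fault of size at least $g_j$. By (2),
$$\sum_jg_j\pi_j\le\frac{\varepsilon_\kappa}{c\,\delta}. \tag{5}$$

Suppose no good point has been evaluated yet, and let $y^*\le f_\delta-\alpha$ be the best value seen. If $y\le f_\delta-\alpha$ lies in a bin $j$ of depth $e$, then
$$\frac eK\le y^*-y+\frac2K\le f_\delta-y-\alpha+\frac85\eta\le2(f_\delta-y).$$
So $e/K\le2g_j$, and bin $j$ has had at most $v_j=\lceil M\sqrt{2g_j}\rceil$ active steps.

Activity is decided before each draw. The draws at the active steps of bin $j$, extended by fresh draws if necessary, are therefore independent with law $\mu$. Every ball stored for this bin before a good evaluation is determined by two of the first $v_j$ such draws, with the earlier one as centre. Both lie in bin $j$ and neither is good.

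Fix a step $i$. By a union bound, the inequality $\binom{\lceil x\rceil}2\le x^2$ and (5), the probability that no good point has been evaluated before step $i$ and that $t$ lies in a ball stored by then is at most
$$\sum_j\binom{v_j}2\pi_j\le2M^2\sum_jg_j\pi_j\le\frac{2M^2\varepsilon_\kappa}{c\,\delta}.$$

If the trial fails, then either no draw satisfies $T$, or such a draw is skipped before any good evaluation. Each draw is independent of the past, so the failure probability is at most
$$e^{-3}+N\delta\cdot\frac{2M^2\varepsilon_\kappa}{c\,\delta}=e^{-3}+\frac{2\varepsilon_\kappa N^3}{c\,r^2}.$$
This is at most $\frac14$ once $r^2\ge10\,\varepsilon_\kappa N^3/c$.

The doubling calculation (3), with the expected cost (4), bounds the expected number of evaluations by
$$\frac C\eta\Big(\log\frac1\delta+\gamma^{-1/2}\sqrt{\varepsilon_\kappa/\delta^3}\Big).$$
Alternating with random search completes the proof. ∎

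## C Proofs of the Consequences

### C.1 Proof of Corollary 3

Take $\gamma=\frac15$. When a pool point is first needed, average $\lceil1+6400\,\sigma^2\eta^{-2}\log(2B)\rceil$ observations, clip the result to $[0,1]$, and use this estimate $\tilde f$ in place of $f$ thereafter.

By the Gaussian tail bound, each estimate errs by more than $\eta/40$ with probability at most $B^{-2}$. At most $B$ estimates are formed. Except with probability $1/B$, the run therefore agrees with an idealised run in which all errors are truncated at $\eta/40$. We analyse the idealised run.

A fault of size $g$ for $\tilde f$ has true positive gap at most $0.85\eta$ and true negative gap at least $g-\eta/20$. By (1) and $g\ge1.2\eta$, its true loss is at least
$$0.15\,(g-1.05\eta)\log2\ge g/80 .$$
The proof of Lemma 3 uses the loss only through $\mathbb E\Lambda_s$ and inequality (2). It thus applies to $\tilde f$ with $c=1/80$.

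Run $\lceil\log_4B\rceil$ trials with $r=\max\{1,\sqrt{120\,\varepsilon N^3/c}\}$. Then spend any remaining budget on the evaluated point with the largest estimate. Except with probability $1/B$, this point has true value above $f_\delta-1.2\eta-\eta/20$ and incurs no regret.

Each query incurs regret at most $1$. The expected regret is hence at most $2$ plus the maximum number of observations used in the trials, which gives the stated bound. ∎

### C.2 Proof of Proposition 4

Let $A=\lfloor1/(2\delta)\rfloor$. Take inputs $t,s_1,\dots,s_A$ of mass $\delta$ each, and a starting point $o$ with the remaining mass. Set $f(o)=0$, $f(s_l)=\frac12$ and $f(t)=1$, so that only $t$ is good. Encode
$$z(o)=0,\qquad z(t)=D\mathbf e_1,\qquad z(s_l)=D\big(\tfrac{\sqrt{27}}2\mathbf e_0+\tfrac12\mathbf e_1+\sqrt2\,\mathbf e_{l+1}\big).$$
Then $\Delta(o,t)=D$, distinct $s_l$ are at distance $2D$, and all other distances between distinct points are $3D$. Every triplet with nonzero loss has $\Delta(a,n)\ge\Delta(a,p)+D$. Hence $R_\kappa\le e^{-D}\le\varepsilon$ for large $D$.

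Fix a step at which $t$ and some $s_l$ are unevaluated. For some $v>0$ and $\rho\in(0,1)$, the kernel takes the values $v\rho,v\rho^4,v\rho^9$ at distances $D,2D,3D$. The GP on these points is therefore a sum of independent Gaussian terms:

- a common term $G$ of variance $v\rho^9$, carrying the prior mean;
- one term for each of the groups $\{o,t\}$ and $\{s_1,\dots,s_A\}$, of variance $v(\rho-\rho^9)$ and $v(\rho^4-\rho^9)$ respectively;
- one term for each point, of variance $v(1-\rho)$ in the first group and $v(1-\rho^4)$ in the second.

The posterior mean $g$ of $G$ is a convex combination of the prior mean and the observed group averages, so $g\in[0,\frac12]$. Conditioning first on $G$ shows that the posterior mean at $t$ lies in $[0,g]$, while that at $s_l$ lies in $[g,\frac12]$.

Since $o$ has been observed, the posterior variance at $t$ is at most $v(1-\rho^2)$. The posterior variance at $s_l$ is at least $v(1-\rho^4)$, which is strictly larger.

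Expected improvement increases with the mean and strictly increases with the variance, so it prefers $s_l$ to $t$. All $A\ge1/(4\delta)$ points $s_l$ are therefore evaluated before $t$. ∎
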